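\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\nul}{nul}

\begin{document}
\title{Linear Deterministic One-to-Many Interference Channels with Infinitely Many Corner Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kolte, \"Ozg\"ur and Permuter used multicoding to obtain a single-letter capacity formula for the injective deterministic Z-interference channel whose interfering transmitter knows the state noncausally. We ask how many links that transmitter can disturb before such a description breaks down. We consider channels that are linear over a finite field, with a uniform state and additive interference. With two interfered links, the capacity region is always a polytope. With three it need not be, as we show for a ternary channel with no state. With five, we give an explicit binary channel and determine a planar section of its capacity region exactly. The section has infinitely many isolated corner points, each attained by a zero-error linear code. It follows that this region has no finite-letter formula with bounded alphabets, so no bounded-alphabet version of multicoding over a fixed number of letters is optimal. The converses hold for arbitrary codes with vanishing error probability. For binary channels with five interfered links, we also show that membership in the capacity region is undecidable.
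\end{abstract}

\section{Introduction}
Deterministic models account for many of the interference channels whose capacity is known \cite{EC82,BPT10,KA17}. Kolte, \"Ozg\"ur and Permuter \cite{KOP} added a state-dependent class to this list: the injective deterministic Z-interference channel in which the interfering transmitter sees the state sequence in advance. Their encoder uses multicoding to steer its interference into a small coordination codebook. The resulting region is described by four single-letter inequalities \cite[Theorem 3]{KOP}. They emphasize that the scheme adapts easily to richer models, and prove it optimal with cribbing and with an additional message.

In all of these capacity results, the informed transmitter disturbs a single link. The scheme has an obvious extension to $K$ disturbed links, with a coordination codebook for each link and further auxiliary codebooks to couple them. This paper shows that the capacity theorem has no such extension to all $K$, even when the channel is linear over a finite field, the state is uniform and the interference is additive. All our results concern this class.

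Our first result locates the point at which the capacity region stops being a polytope. For $K\le2$ it is always a polytope, achieved by time sharing among linear codes of blocklength one (Theorem~\ref{thm:two}). For $K=3$ this fails in a very small example. The interfering transmitter sends two ternary symbols, and the four receivers are reached by the four different linear forms in these symbols (Theorem~\ref{thm:three}).

A region that is not a polytope may still have a formula. Our main result excludes this for an explicit binary channel with $K=5$. On a certain plane, with coordinates $\rho=R_1/2\in[0,1]$ and $R_6\ge0$, its capacity region is exactly
\begin{equation}\label{eq:main}
R_6\le 6-\frac{2(m\rho-1)}{m(m-1)}\qquad\text{for all integers } m\ge3
\end{equation}
(Theorem~\ref{thm:corners}). Each of these inequalities contributes an edge to the boundary. No finite list of entropy inequalities over bounded alphabets can describe such a set (Corollary~\ref{cor:formula}). The example comes from a general construction that turns a rank minimization problem for matrices of arbitrary size into a capacity problem (Theorem~\ref{thm:rank}).

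Several lines of earlier work are close to ours. Bresler, Parekh and Tse \cite{BPT10} solved the one-to-many channel for every $K$ in the shift model of \cite{ADT11}, and obtained a polytope. Our channels use general matrices. Without state, our model is the linear case of the rate--disturbance problem of Bandemer and El Gamal \cite{BE14}. They solved it for one constraint, and for two constraints on deterministic channels they gave bounds that meet in special cases. Theorem~\ref{thm:two} is a modest addition to their work and serves as a baseline.

For multihop networks, Chan and Grant \cite{CG08} deduced from the inequalities of Mat\'u\v{s} \cite{Mat07} that network coding regions need not be polytopes. Undecidability is known for network coding and for almost entropic vectors \cite{Li23,KY22,Yas25}, and uncomputability has recently been shown for Gaussian networks \cite{Gau26}. Our examples have one hop, one interferer and no noise. We are not aware of an earlier memoryless channel for which a boundary with infinitely many edges has been determined exactly.

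The proofs borrow several ideas. Theorem~\ref{thm:three} combines an argument of Katz and Tao \cite{KT99} with the choice of scale in the asymmetric Balog--Szemer\'edi--Gowers theorem \cite[Sec.~2.6]{TV06}. The outcome is an essentially conditional inequality in the sense of \cite{KR13}. Theorem~\ref{thm:rank} uses the sum structure of K\"orner and Marton \cite{KM79} as a linearity test, analyzed as in \cite{Sam07} with the polynomial Freiman--Ruzsa theorem \cite{GGMT25}. It also uses the classical encoding of an operator by four subspaces \cite{GP70}.

\subsection*{Organization}
Section~\ref{sec:model} defines the channels. Section~\ref{sec:few} treats two and three interfered links, and Section~\ref{sec:five} treats five. Section~\ref{sec:ext} removes the state and proves undecidability. Section~\ref{sec:disc} lists what remains open. Two lemmas from additive combinatorics are proved in the Appendix.

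\section{Model}\label{sec:model}
We write $[a:b]=\{a,\dots,b\}$, and $\rk$ and $\nul$ for rank and nullity. For a channel over a finite field $\F$, rates and entropies are in base $|\F|$.

\subsection{Linear Deterministic One-to-Many Channel}
There are $K+1$ transmitter--receiver pairs. The state $S$ is i.i.d.\ uniform on $\F^a$, where $a=0$ means that there is no state. The input $X_1$ is a vector over $\F$. The output $Y_1$ and the interference signals $T_j\in\F^{d_j}$ are linear functions of $(X_1,S)$. The remaining outputs are
\[
Y_j=X_j+T_j,\qquad X_j\in\F^{d_j},\quad j\in[2:K+1].
\]
For $K=1$ this is a special case of the injective deterministic channel of \cite{KOP}.

The messages $M_j$ are independent, uniform and independent of the state. Encoder 1 is an arbitrary function of $(M_1,S^n)$, and encoder $j\ge2$ is an arbitrary function of $M_j$. Decoder $j$ sees only $Y_j^n$. The capacity region $\mc C$ is the closure of the set of rate tuples achievable with vanishing average error probability. It is convex by time sharing.

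We use two facts throughout. First, suppose that $T_j^n$ always lies in a fixed subspace of dimension $u$. Then pair $j$ can send $nd_j-u$ symbols without error, by using a complementary subspace as its codebook. Second, consider a sequence of codes with vanishing error whose rates tend to $(R_1,\dots,R_{K+1})$. Since $I(X_j^n;Y_j^n)=H(Y_j^n)-H(T_j^n)$, Fano's inequality gives
\begin{equation}\label{eq:fano}
H(Y_1^n|S^n)\ge nR_1-o(n),\qquad H(T_j^n)\le n(d_j-R_j)+o(n).
\end{equation}

\subsection{The Ternary Channel}
This channel has $\F=\F_3$, $K=3$ and no state. The input is $X_1=(P,Q)\in\F_3^2$, and
\begin{equation}\label{eq:ternary}
Y_1=Q-P,\qquad T_2=P,\qquad T_3=Q,\qquad T_4=Q+P.
\end{equation}

\subsection{The Channel of a Matrix System}\label{subsec:system}
Fix $t\ge1$ and $k\ge2$. A \emph{system} is a list of expressions
\begin{equation}\label{eq:system}
F_l(A)=A_{i_l}A_{j_l}+\sum_{i\in I_l}A_i,\qquad l\in[1:k-1],
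\end{equation}
where $i_l,j_l\in[0:t]$ and $I_l\subseteq[0:t]$. Here $A_0$ is the identity, and $A_1,\dots,A_t$ are unknown square matrices over $\F_2$.

The channel of the system is binary and has $K=5$. Let $d=k(t+1)+1$. We arrange the bits of $(X_1,S)$ into two vectors $P,Q\in\F_2^d$, each made of $k$ blocks and one extra bit:
\[
P=(P_1,\dots,P_k,P_*),\qquad P_l=(P_{l,0},\dots,P_{l,t}),
\]
and likewise for $Q$. The $2k$ bits $P_{l,0},Q_{l,0}$ are the state. All the other bits form $X_1$. Let $D$ shift the blocks and keep the extra bit:
\[
DP=(0,P_1,\dots,P_{k-1},P_*).
\]
The channel is given by
\begin{gather*}
Y_1=(P_*,Q_*),\qquad T_2=P,\qquad T_3=Q,\qquad T_4=P+Q,\\
T_5=DP+Q,\qquad T_6=(\tau_1,\dots,\tau_k)\in\F_2^{2k},
\end{gather*}
where
\begin{align*}
\tau_l&=\Big(P_{l,j_l}+Q_{l,0},\ \sum_{i\in I_l}P_{l,i}+Q_{l,i_l}\Big),\qquad l\in[1:k-1],\\
\tau_k&=\big(P_*+Q_{k,0},\ Q_{k,1}\big).
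\end{align*}
Thus $\tau_l$ is a function of $(P_l,Q_l)$ for $l<k$, and $\tau_k$ is a function of $(P_*,Q_k)$.

\subsection{Finite-Letter Formulas}\label{subsec:formula}
Fix finitely many random variables, each with a fixed finite alphabet. They may include auxiliaries and several copies of the inputs, state and outputs. Fix also a finite Boolean combination of polynomial inequalities with real coefficients. Its variables are the rates, finitely many auxiliary real parameters, the joint probabilities and the joint entropies. The rate tuples for which some pmf and some parameters satisfy this condition form a \emph{basic region}.

A set has a \emph{finite-letter formula} if it is obtained from basic regions by finitely many unions, intersections, convex hulls and closures. The formula and the alphabet sizes may be tailored to the channel. The region of \cite[Theorem 3]{KOP} has this form. So does any version of it with a fixed number of letters and finitely many auxiliaries of bounded cardinality.

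\section{Two and Three Interfered Links}\label{sec:few}

\subsection{Results}
Let $K=2$. Let $\mc L_S,\mc L_1,\mc L_2,\mc L_3$ be the spaces of linear functionals of $(X_1,S)$ spanned by the coordinates of $S,Y_1,T_2,T_3$ respectively. Put $\mc L_0=\mc L_2\cap\mc L_3$ and
\[
r(J)=\dim\Big(\mc L_S+\sum_{j\in J}\mc L_j\Big)-a,\qquad J\subseteq[0:3].
\]

\begin{thm}\label{thm:two}
For $K=2$ and any finite field, $\mc C$ is the set of nonnegative triples satisfying
\[
R_1\le c_1,\qquad R_j\le d_j-\dim\mc L_j+c_0+c_j,\quad j=2,3,
\]
for some $c_0,\dots,c_3\ge0$ with $\sum_{j\in J}c_j\le r(J)$ for all $J\subseteq[0:3]$. It is a polytope, achieved by time sharing among zero-error linear codes of blocklength one.
\end{thm}

The next theorem shows that the polytope property does not survive a third link. Let $\lambda=\log_32$, and let $h_3$ be the binary entropy function in base 3.

\begin{thm}\label{thm:three}
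The capacity region of the ternary channel \eqref{eq:ternary} is not a polytope. More precisely, let $\mc P$ be the set of pairs $\xi,\gamma\ge0$ such that
\[
(\lambda+\xi,\ 1-\xi-\gamma,\ 1-\lambda,\ 1-\lambda)\in\mc C.
\]
Then $\mc P$ contains $(h_3(\epsilon)-\lambda\epsilon,\,2\lambda\epsilon)$ for $0<\epsilon\le1/2$, and every point of $\mc P$ satisfies
\begin{equation}\label{eq:three}
m\xi\le3+2\cdot3^{m+1}\gamma\qquad\text{for all integers }m\ge1.
\end{equation}
\end{thm}

\subsection{Proof of Theorem~\ref{thm:two}}
\emph{Achievability.} The function $r$ is the rank function of an integer polymatroid, so the admissible vectors $c$ form a polytope with integer vertices \cite{Sch03}. It suffices to treat an integer $c$.

Rado's theorem \cite{Sch03} states that a finite list of sets of vectors has linearly independent representatives if, for every $s$, any $s$ of the sets span a space of dimension at least $s$. Apply it modulo $\mc L_S$, with $\mc L_j$ listed $c_j$ times. We obtain $c_j$ functionals from each $\mc L_j$, all jointly independent modulo $\mc L_S$. Whatever the state, encoder 1 can give these functionals arbitrary values.

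It puts its message on the $c_1$ functionals from $\mc L_1$ and sets the others to zero. Then $T_j$ lies in a fixed subspace of dimension $\dim\mc L_j-c_0-c_j$, which gives the stated rates.

\emph{Converse.} Fix a code. For a space $\mc L$ of functionals, let $nh(\mc L)$ be the joint entropy of their values over the $n$ channel uses, and put $\Delta(\mc L)=\dim\mc L-h(\mc L)$. The function $\Delta$ is nonnegative and nondecreasing. Submodularity of entropy gives
\[
\Delta(\mc L_2)+\Delta(\mc L_3)\le\Delta(\mc L_0)+\Delta(\mc L_2+\mc L_3).
\]
Define the nonnegative numbers
\[
c_0=\Delta(\mc L_0),\qquad c_1=h(\mc L_1+\mc L_S)-a,\qquad c_j=\Delta(\mc L_j)-c_0,\quad j=2,3.
\]
Given $J$, let $\mc L=\mc L_S+\sum_{j\in J}\mc L_j$. The properties of $\Delta$ imply
\[
\sum_{j\in J\setminus\{1\}}c_j\le\Delta(\mc L)=r(J)+a-h(\mc L).
\]
We always have $h(\mc L)\ge a$, and $h(\mc L)\ge a+c_1$ if $1\in J$. So $c$ is admissible. By \eqref{eq:fano} the rate bounds hold up to $o(1)$, and the stated region is closed.\hfill\IEEEQED

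\subsection{Proof of Theorem~\ref{thm:three}}
\emph{Achievability.} Let $Q$ be uniform on $\{0,1\}$. Toss an independent coin, and set $P=1-2Q$ with probability $\epsilon$ and $P=0$ otherwise. In the first case $Q+P=1-Q$ and $Q-P=2$. Hence
\[
H(Q)=H(Q+P)=\lambda,\quad H(P)=h_3(\epsilon)+\lambda\epsilon,\quad H(Q-P)=h_3(\epsilon)+\lambda(1-\epsilon).
\]
Use i.i.d.\ random codes with this law for $X_1$ and uniform laws for the other inputs, and treat interference as noise. This achieves $R_1=H(Q-P)$ and $R_j=1-H(T_j)$, which is the stated point.

\emph{Converse.} For any random pair $(P,Q)$ in $\F_3^n\times\F_3^n$, put
\[
\alpha=I(P;Q),\quad\beta=I(P;Q+P),\quad\eta=\alpha+\beta,\quad\theta=H(Q-P)-H(Q).
\]
We will prove that
\begin{equation}\label{eq:theta}
m\theta\le3n+3^{m+1}\eta\qquad\text{for all }m\ge1.
\end{equation}

Build a Markov chain $Q_0,Q_1,Q_2,Q_3$ as follows. Start with $Q_0=Q$ and $Q_1=Q+P$. Draw $Q_2$ from the law of $Q$ given $Q+P=Q_1$. Then draw $Q_3$ from the law of $Q+P$ given $Q=Q_2$. Set
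\[
P_1=Q_1-Q_0,\quad P_2=Q_1-Q_2,\quad P_3=Q_3-Q_2,\quad P'=P_1-P_2+P_3=Q_3-Q_0.
\]
Each of $(P_1,Q_0)$, $(P_2,Q_2)$ and $(P_3,Q_2)$ is distributed as $(P,Q)$. Let $\eta'$ and $\theta'$ be the values of $\eta$ and $\theta$ for the new pair $(P',Q)$.

Along the chain, in either direction, a step from an even index has conditional entropy $H(P)-\alpha$. A step from an odd index has conditional entropy $H(P)-\beta$. Therefore
\begin{align*}
I(P_1,P_2,P_3;Q_0)&\le2\alpha+\beta,\\
I(P_1,P_2,P_3;Q_3)&\le\alpha+2\beta,\\
I(P_2,P_3;Q_0,P_1)&\le\alpha+\beta.
\end{align*}
The last line gives $H(Q_0-P')\ge H(Q_0-P_1|P_2,P_3)\ge H(Q-P)-\eta$. Together with the first two lines, this shows
\begin{equation}\label{eq:triple}
\eta'\le3\eta,\qquad\theta'\ge\theta-\eta.
\end{equation}

Next, apply Lemma~\ref{lem:KT} of the Appendix to $(P_3,Q_2)$ given each value of $Q_0$, and average:
\begin{align*}
H(P|Q-P)&\ge H(P_3|Q_2-P_3,Q_0)\\
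&\ge6H(P_3,Q_2|Q_0)-4H(P_3|Q_0)-4H(Q_2|Q_0)-3H(Q_3|Q_0)\\
&\stackrel{(a)}{\ge}2H(Q_2|Q_0)+6(H(P)-\alpha)-4H(P)-3H(P')\\
&\stackrel{(b)}{\ge}4H(P)-3H(P')-6\alpha-2\beta.
\end{align*}
Step $(a)$ uses $H(P_3|Q_2,Q_0)=H(P)-\alpha$ and $H(Q_3|Q_0)\le H(P')$. Step $(b)$ uses $H(Q_2|Q_0)\ge H(Q_2|Q_1)=H(P)-\beta$. Since $\theta=H(P)-\alpha-H(P|Q-P)$, we get
\begin{equation}\label{eq:step}
\theta\le3\big(H(P')-H(P)\big)+5\eta.
\end{equation}

Iterate the passage from $P$ to $P'$ to obtain $P^{(0)}=P,P^{(1)},P^{(2)},\dots$, with values $\eta_i$ and $\theta_i$. By \eqref{eq:triple}, $\eta_i\le3^i\eta$ and $\theta_i\ge\theta-3^i\eta$. Thus \eqref{eq:step} yields
\[
\theta\le3\big(H(P^{(i+1)})-H(P^{(i)})\big)+6\cdot3^i\eta.
\]
Summing over $i\in[0:m-1]$ and using $H(P^{(m)})\le n$ proves \eqref{eq:theta}.

Now let $(P,Q)$ be the input block of a code approaching a point of $\mc P$. By \eqref{eq:fano}, up to $o(n)$,
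\[
H(P,Q)\ge H(Q-P)\ge n(\lambda+\xi),\quad H(P)\le n(\xi+\gamma),\quad H(Q),\,H(Q+P)\le n\lambda.
\]
Hence $\theta\ge n\xi-o(n)$ and $\eta\le2n\gamma+o(n)$, and \eqref{eq:three} follows from \eqref{eq:theta}.

Finally, suppose that $\mc C$ is a polytope. Then so is $\mc P$. By \eqref{eq:three}, any vertex with $\gamma=0$ has $\xi=0$. So there is a constant $c$ such that $\xi\le c\gamma$ at every vertex, and hence on all of $\mc P$. But $h_3(\epsilon)/\epsilon\to\infty$ as $\epsilon\to0$, which contradicts the achievability part.\hfill\IEEEQED

\section{Five Interfered Links}\label{sec:five}
In the channel of a system, the five interfered links have separate roles. At the rates considered below, links 2, 3 and 4 force a large part of the code to be nearly linear. Link 5 forces the same matrices to appear in every block. Link 6 then measures the ranks of the expressions $F_l$.

\subsection{Results}
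For a system \eqref{eq:system} and $\rho\in[0,1]$, define
\begin{equation}\label{eq:psi}
\psi(\rho)=\inf_{n,A}\ \frac1n\Big[\sum_{l=1}^{k-1}\rk F_l(A)+(n\rho-\nul A_1)^+\Big].
\end{equation}
The infimum is over all $n\ge1$ and all binary $n\times n$ matrices $A_1,\dots,A_t$. Note that $0\le\psi\le k$.

\begin{thm}\label{thm:rank}
In the channel of any system, fix $\rho\in[0,1]$ and the rates
\[
R_1=2\rho,\qquad R_2=R_3=R_4=R_5=d-k-\rho.
\]
Then $(R_1,\dots,R_6)\in\mc C$ if and only if $0\le R_6\le k-\psi(\rho)$.
\end{thm}

Our example is the following system, with $t=7$ and $k=6$:
\begin{equation}\label{eq:example}
\begin{gathered}
F_1=A_1A_2+A_6,\qquad F_2=A_2A_1+A_6,\qquad F_3=A_1A_3+A_2,\\
F_4=A_4A_1+A_7,\qquad F_5=A_5A_2+A_7+A_0.
\end{gathered}
\end{equation}
Its channel has $d=49$, a state of 12 bits and an input $X_1$ of 86 bits.

\begin{thm}\label{thm:corners}
In the channel of \eqref{eq:example}, let $\rho\in[0,1]$ and $R_6\ge0$. The tuple
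\[
(2\rho,\ 43-\rho,\ 43-\rho,\ 43-\rho,\ 43-\rho,\ R_6)
\]
lies in $\mc C$ if and only if \eqref{eq:main} holds. For $0<\rho<1$, the corners of this section are
\[
(\rho,R_6)=\Big(\frac2{m+1},\ 6-\frac2{m(m+1)}\Big),\qquad m=3,4,\dots
\]
Corner $m$ is attained by a zero-error linear code of blocklength $m(m+1)/2$.
\end{thm}

\begin{cor}\label{cor:formula}
The capacity region of this channel has no finite-letter formula in the sense of Section~\ref{subsec:formula}. Every inner bound with such a formula is strictly smaller than $\mc C$, and every outer bound with such a formula is strictly larger.
\end{cor}

\subsection{Proof of Theorem~\ref{thm:rank}}
Over $n$ channel uses, every coordinate of $P$ and $Q$ becomes a vector in $\F_2^n$. We write $p,q\in(\F_2^n)^d$ for the realizations and regard each $T_j$ as a linear map of $(p,q)$.

Given $n\times n$ matrices $A_i$, let $\Gamma=\{(A_0s,\dots,A_ts):s\in\F_2^n\}$. For $l<k$ and any subspace $W\subseteq\F_2^n$,
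\begin{equation}\label{eq:tests}
\dim\tau_l(\Gamma\times\Gamma)=n+\rk F_l(A),\qquad\dim\tau_k(W\times\Gamma)=n+\dim A_1W.
\end{equation}
To see this, let $s$ and $s'$ parametrize the two copies of $\Gamma$. Adding $A_{i_l}$ times the first component of $\tau_l$ to the second turns $\tau_l$ into $(A_{j_l}s+s',F_l(A)s)$. The same operation with $A_1$ turns $\tau_k$ into $(w+s',A_1w)$.

\medskip
\noindent\emph{Achievability}

\subsubsection*{Codebook Generation}
Fix matrices $A_i$ of size $n$. Choose a subspace $W$ of dimension $\lfloor n\rho\rfloor$ that either contains $\ker A_1$ or is contained in it. Then $\dim A_1W\le(n\rho-\nul A_1)^+$. Let $V=\Gamma^k\times W$, and note that $DV\subseteq V$.

\subsubsection*{Encoding}
Message 1 is a pair $(w,w')\in W\times W$. Encoder 1 produces the unique $p,q\in V$ that agree with the state sequence and have $p_*=w$ and $q_*=w'$.

\subsubsection*{Decoding}
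Receiver 1 observes its message. The sequences $T_2^n,\dots,T_5^n$ lie in $V$, which has dimension at most $n(k+\rho)$. By \eqref{eq:tests}, $T_6^n$ lies in a subspace of dimension
\[
kn+\sum_l\rk F_l(A)+\dim A_1W.
\]
The other pairs use complementary subspaces and make no errors.

Replacing each $A_i$ by a direct sum of many copies of itself preserves the normalized ranks and makes the rounding of $n\rho$ negligible. Taking the infimum over $A$ completes the achievability proof.

\medskip
\noindent\emph{Converse}

Take a sequence of codes with $n\to\infty$, error probability $\epsilon_n\to0$ and message set sizes $L_j$ with $\frac1n\log L_j\to R_j$. Put $N=2^{n(k+\rho)}$, and write $u\lesssim v$ for $u\le2^{o(n)}v$. Let
\[
\sigma p=(p_{1,0},\dots,p_{k,0}),\qquad Bp=(\sigma p,p_*).
\]
The state sequence is $(\sigma p,\sigma q)$. The pair $(Bp,Bq)$ consists of the state sequence and $Y_1^n$.

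\subsubsection*{Step 1 (a large set with small images)}
For $j\ge2$, let $\mc T_j$ be the set of interference sequences under which decoder $j$ is correct for at least half of its messages. A correctly decoded output determines the message and hence the interference. So $|\mc T_j|L_j/2\le2^{nd_j}$. Since $T_j^n$ is independent of $M_j$, we also have $\Pr\{T_j^n\notin\mc T_j\}\le2\epsilon_n$.

Call $(m_1,s^n)$ good if decoder 1 is correct and $T_j^n\in\mc T_j$ for all $j\ge2$. For large $n$, at least half of the pairs $(m_1,s^n)$ are good. Let $G$ be the set of $(p,q)$ that they produce. On $G$, the value of $(Bp,Bq)$ determines $(m_1,s^n)$. Therefore:
\begin{itemize}
\item[(i)] $|G|\gtrsim N^2$, and $(p,q)\mapsto(Bp,Bq)$ is injective on $G$;
\item[(ii)] each value of $(\sigma p,\sigma q)$ is taken by $\lesssim2^{2n\rho}$ points of $G$;
\item[(iii)] $|T_j(G)|\lesssim N$ for $j\in[2:5]$, and $|T_6(G)|\lesssim2^{n(2k-R_6)}$.
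\end{itemize}

\subsubsection*{Step 2 (passing to a subspace)}
By (i) and the cases $j=2,3,4$ of (iii), Lemma~\ref{lem:PFR} of the Appendix applies with $\kappa=2^{o(n)}$. It gives a subspace $V$ with $|V|\lesssim N$, and a set $G'\subseteq G$ inside one coset of $V\times V$ with $|G'|\gtrsim N^2$. In particular, $\dim V=n(k+\rho)+o(n)$.

For any linear map $\Lambda$, the nonempty fibers of $\Lambda$ on this coset have size $|V|^2/|\Lambda(V\times V)|$. Hence
\[
|\Lambda(G')|\le|\Lambda(V\times V)|\lesssim|\Lambda(G')|.
\]
Apply this to $(B,B)$, $(\sigma,\sigma)$, $T_5$ and $T_6$ in turn. Using (i)--(iii), we obtain
\begin{align}
\dim BV&\ge n(k+\rho)-o(n),\label{eq:B}\\
\dim\sigma V&\ge nk-o(n),\label{eq:sigma}\\
\dim(V+DV)&\le\dim V+o(n),\label{eq:D}\\
\dim T_6(V\times V)&\le n(2k-R_6)+o(n).\label{eq:T6}
\end{align}

\subsubsection*{Step 3 (extracting matrices)}
Replace $V$ by $V+DV+\dots+D^kV$. By \eqref{eq:D}, each new summand adds $o(n)$ to the dimension. So \eqref{eq:B}, \eqref{eq:sigma} and \eqref{eq:T6} still hold. Since $D^{k+1}=D^k$, we now have $DV\subseteq V$ exactly.

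The map $D^k$ is the projection onto the extra coordinate. Thus $V=V'\times W$, where $W\subseteq\F_2^n$ and $V'$ is invariant under the block shift. As $\dim BV\le nk+\dim W$, \eqref{eq:B} gives
\begin{equation}\label{eq:W}
\dim W\ge n\rho-o(n).
\end{equation}

For $l\in[1:k]$, let
\[
V_l=\{p_l:\ p\in V',\ p_1=\dots=p_{l-1}=0\}.
\]
Shift invariance gives $V_1\subseteq V_l$. Let $Z\subseteq\F_2^n$ be the image of $V_1$ under coordinate $0$. By \eqref{eq:sigma}, $Z$ has codimension $o(n)$.

Choose a linear right inverse $s\mapsto(s,A_1s,\dots,A_ts)$ from $Z$ to $V_1$, and extend each $A_i$ linearly to $\F_2^n$. Let $\Gamma$ be the graph associated with these matrices. Then every $V_l$ contains a subspace of $\Gamma$ of codimension $o(n)$.

\subsubsection*{Step 4 (adding the ranks)}
For $l<k$, take $p,q\in V'\times\{0\}$ whose first $l-1$ blocks vanish. Their image under $T_6$ has $\tau_1=\dots=\tau_{l-1}=0$, while $\tau_l$ ranges over $\tau_l(V_l\times V_l)$. For $l=k$, take $p\in\{0\}\times W$ and $q$ as before. Then $\tau_k$ ranges over $\tau_k(W\times V_k)$ and the earlier components vanish. This triangular structure gives
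\begin{align*}
\dim T_6(V\times V)&\ge\sum_{l<k}\dim\tau_l(V_l\times V_l)+\dim\tau_k(W\times V_k)\\
&\stackrel{(a)}{\ge}nk+\sum_{l<k}\rk F_l(A)+\dim A_1W-o(n)\\
&\stackrel{(b)}{\ge}nk+n\psi(\rho)-o(n).
\end{align*}
Here $(a)$ follows from Step 3 and \eqref{eq:tests}. For $(b)$, use $\dim A_1W\ge(\dim W-\nul A_1)^+$, \eqref{eq:W} and \eqref{eq:psi}. Comparing with \eqref{eq:T6} gives $R_6\le k-\psi(\rho)$.\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:corners}}
Let $\ell_m(\rho)=2(m\rho-1)/(m(m-1))$. By Theorem~\ref{thm:rank}, we must show that $\psi=\sup_{m\ge3}\ell_m$ on $[0,1]$.

\emph{Converse.} Fix matrices acting on $E=\F_2^n$, and let $r=\sum_l\rk F_l(A)$. Put
\[
\nu_j=\dim(\ker A_1\cap A_1^jE)=\dim A_1^jE-\dim A_1^{j+1}E.
\]
We claim that
\begin{equation}\label{eq:jordan}
\nu_j\le\nu_{j+1}+r\qquad\text{for all }j\ge0.
\end{equation}
In other words, $A_1$ has at most $r$ nilpotent Jordan blocks of each size.

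The common kernel $E_0$ of $F_1,\dots,F_5$ has codimension at most $r$. For $v\in E_0$,
\begin{equation}\label{eq:rel}
A_1A_2v=A_2A_1v,\qquad A_2v=A_1A_3v,\qquad v=A_4A_1v+A_5A_2v.
\end{equation}
Let $U=\{v:A_1^iv\in E_0\text{ for all }i\ge0\}$, which is invariant under $A_1$. Suppose that $v=A_1^ju$ with $u\in U$, and that $A_1v=0$. Then \eqref{eq:rel} gives
\[
A_2v=A_1^jA_2u=A_1^{j+1}A_3u,\qquad A_1A_2v=0,\qquad v=A_5A_2v.
\]
So $A_2$ maps $\ker A_1\cap A_1^jU$ injectively into $\ker A_1\cap A_1^{j+1}E$.

It remains to compare $U$ with $E$. We use the standard argument for Jordan forms under low-rank perturbation (cf.\ \cite{Tho80}). For a space $Z$ on which $A_1$ induces a map, let $\nu(Z)$ be the nullity of that map, which also equals $\dim Z/A_1Z$. For an invariant subspace $Z'\subseteq Z$, these two descriptions give
\[
\nu(Z)\le\nu(Z')+\nu(Z/Z'),\qquad\nu(Z/Z')\le\nu(Z).
\]
If $v\in E_0$ and $A_1v\in U$, then $v\in U$. Hence the kernel of $A_1$ on $E/U$ embeds in $E/E_0$, and $\nu(E/U)\le r$. Since $A_1^jE/A_1^jU$ is a quotient of $E/U$,
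\[
\nu_j=\nu(A_1^jE)\le\nu(A_1^jU)+r\le\nu_{j+1}+r.
\]
This proves \eqref{eq:jordan}.

We conclude that $n\ge\nu_0+\dots+\nu_{m-1}\ge m\nul A_1-\binom m2r$. For $m\ge3$ we have $m\le\binom m2$, so
\[
mn\rho\le m\nul A_1+m(n\rho-\nul A_1)^+\le n+\binom m2\big[r+(n\rho-\nul A_1)^+\big].
\]
Thus $\psi\ge\ell_m$.

\emph{Achievability.} Fix $m\ge3$. Take a space with basis $\{e_{a,b}:1\le b\le a\le m\}$, of dimension $n=m(m+1)/2$. Read $e_{a,b}$ as zero outside this range. Define
\begin{gather*}
A_1e_{a,b}=e_{a,b-1},\qquad A_2e_{a,b}=e_{a+1,b},\qquad A_3e_{a,b}=e_{a+1,b+1},\\
A_4e_{a,b}=e_{a,b+1},\qquad A_5e_{a,1}=e_{a-1,1},\qquad A_5e_{a,b}=0\ \text{ for }b\ge2,
\end{gather*}
and let $A_6=A_1A_2$ and $A_7=A_4A_1$. Then $A_1A_2=A_2A_1$ and $A_1A_3=A_2$, so $F_1=\dots=F_4=0$.

The matrix $A_4A_1$ is the projection onto the basis vectors with $b\ge2$. The matrix $A_5A_2$ is the projection onto those with $b=1$ and $a<m$. Hence $F_5$ is the projection onto $e_{m,1}$ and has rank one. Since $\nul A_1=m$,
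\begin{equation}\label{eq:upper}
\psi(\rho)\le\frac2{m(m+1)}+\Big(\rho-\frac2{m+1}\Big)^+.
\end{equation}

For $m=3$, this gives $\psi=\ell_3$ on $[1/2,1]$. At $\rho=2/(m+1)$, the right side of \eqref{eq:upper} equals both $\ell_m(\rho)$ and $\ell_{m+1}(\rho)$. The function $\psi$ is convex, by Theorem~\ref{thm:rank} and the convexity of $\mc C$. So $\psi=\ell_m$ on $[2/(m+1),2/m]$ for every $m\ge4$. Letting $m\to\infty$ in \eqref{eq:upper} gives $\psi(0)=0=\sup_m\ell_m(0)$.

The slopes $2/(m-1)$ are distinct, so the corners are as stated. At corner $m$ we have $n\rho=m$, and the code in the proof of Theorem~\ref{thm:rank} with $W=\ker A_1$ attains it exactly.\hfill\IEEEQED

\subsection{Proof of Corollary~\ref{cor:formula}}
Call a set \emph{definable} if it is given by a first-order formula over $(\mathbb R,+,\cdot,<,\exp)$ with real parameters. Wilkie's theorem \cite{Wil96} implies that every definable subset of $\mathbb R$ is a finite union of points and intervals.

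Entropies on fixed finite alphabets are definable functions of the pmf, so basic regions are definable. Unions, intersections and closures preserve definability. So do convex hulls, by Carath\'eodory's theorem.

If $\mc C$ had a finite-letter formula, then $\psi$ would be definable by Theorem~\ref{thm:rank}. So would the set of $\rho\in(0,1)$ that have no neighborhood on which $\psi$ is affine. By Theorem~\ref{thm:corners}, this set is $\{2/(m+1):m\ge3\}$. It is infinite and contains no interval, which is a contradiction.\hfill\IEEEQED

\section{Extensions}\label{sec:ext}

\subsection{Channels Without State}
The state can be traded for one more link. In the channel of a system, let transmitter 1 choose all of $(P,Q)$. Set $Y_1=(BP,BQ)$, and add a seventh pair with $T_7=(P_*,Q_*)$.

\begin{thm}\label{thm:nostate}
In this channel, fix $\rho\in[0,1]$ and the rates
\[
R_1=2k+2\rho,\qquad R_2=\dots=R_5=d-k-\rho,\qquad R_7=2-2\rho.
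\]
The tuple lies in $\mc C$ if and only if $0\le R_6\le k-\psi(\rho)$. In particular, there is a binary channel with $K=6$ and no state whose capacity region has no finite-letter formula.
\end{thm}

\begin{proof}
For achievability, let message 1 range over $V\times V$ with $V=\Gamma^k\times W$. The map $B$ is injective on $V$, and $T_7^n\in W\times W$.

For the converse, form $G$ from the good messages as in Step 1. Properties (i) and (iii) hold as before. By (i), points of $G$ with the same $(\sigma p,\sigma q)$ have distinct values of $T_7$. Since $|\mc T_7|\lesssim2^{2n\rho}$, this gives (ii). Steps 2--4 use only (i)--(iii). The last claim follows from the system \eqref{eq:example}, as in Corollary~\ref{cor:formula}.
\end{proof}

\subsection{Undecidability of Membership}
K\"uhne and Yashfe \cite{KY22} used a solvable group with undecidable word problem to study almost multilinear matroids. Theorem~\ref{thm:rank} carries their idea over to channels with a fixed number of users.

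\begin{thm}\label{thm:undec}
No algorithm decides, given a binary linear deterministic one-to-many channel with $K=5$ and an integer rate tuple, whether the tuple lies in $\mc C$.
\end{thm}

\begin{proof}
Fix a finitely presented solvable group with undecidable word problem \cite{Kha81}. Solvable groups are amenable and hence sofic \cite{Wei00}. This means that for every finite list of words and every $\epsilon>0$, the generators can be assigned permutations of some set $[1:n]$ with two properties. Each listed word that is trivial in the group moves at most $\epsilon n$ points. Each other listed word fixes at most $\epsilon n$ points.

Given a word $w$, take unknowns $g,\bar g$ for each generator and its inverse, and unknowns $B_1,C_1,B_2,C_2$. Consider the expressions $g\bar g+1$ and $\bar gg+1$, the expression $u+1$ for each relator $u$, and
\[
B_1(w+1)C_1+B_2(w+1)C_2+1.
\]
Introduce a new unknown for every intermediate sum and product. This gives a system \eqref{eq:system}, in which linear equations are written using $A_0A_0=A_0$. The equations that define the new unknowns can always be satisfied exactly.

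Suppose that $w$ is trivial in the group. Then $w+1$, and hence $1$, lies in the two-sided ideal generated by the $F_l$ in the free algebra. Write $1$ as a sum of $c$ terms of the form $fF_lf'$. Taking ranks gives $n\le c\sum_l\rk F_l(A)$ for all $A$, so $\psi(0)>0$.

Suppose that $w$ is nontrivial, and use the permutation matrices above. For a permutation matrix $\pi$, the rank of $\pi+I$ is $n$ minus the number of cycles. So each $u+1$ has rank at most $\epsilon n$, and $w+1$ has rank at least $(1-\epsilon)n/2$. We can therefore choose the $B_i$ and $C_i$ so that $B_1(w+1)C_1+B_2(w+1)C_2$ is a coordinate projection of rank at least $(1-\epsilon)n$. As $\epsilon$ is arbitrary, $\psi(0)=0$.

By Theorem~\ref{thm:rank}, $(0,d-k,d-k,d-k,d-k,k)\in\mc C$ if and only if $w$ is nontrivial.
\end{proof}

\section{Discussion}\label{sec:disc}
The codes of Theorem~\ref{thm:corners} still follow the principle of \cite{KOP}: the informed encoder confines each interference signal to a small codebook. What changes with several links is that these codebooks must fit together algebraically. Successive corners use larger and larger triangular arrays, and no formula of bounded size covers them all.

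Within our class, taken over all finite fields, the polytope property holds exactly up to $K=2$. For finite-letter formulas a gap remains. They exist for $K\le2$ and can fail for $K=5$, and we have not settled $K=3$ or $K=4$. We also do not know whether binary channels with $K=3$ or $K=4$ always have polytope regions. We have not determined the whole region of the ternary channel, which contains an entropy version of the sum--difference problem of \cite{KT99} in characteristic three.

Finally, Corollary~\ref{cor:formula} concerns bounded alphabets. It does not exclude descriptions that quantify over auxiliary variables of unbounded cardinality, such as those of \cite{Li21}.

\appendix[Two Lemmas from Additive Combinatorics]
The first lemma is the counting argument of Katz and Tao \cite{KT99}, written for entropy and without their injectivity assumption.

\begin{lem}\label{lem:KT}
For jointly distributed $A,B$ in a finite abelian group,
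\[
H(A|A-B)\ge6H(A,B)-4H(A)-4H(B)-3H(A+B).
\]
\end{lem}

\begin{proof}
Let $B'$ be a conditionally independent copy of $B$ given $A$. Put $Z=(A,B,B')$, so that $H(Z)=2H(A,B)-H(A)$. Define
\[
f_1(Z)=(A+B,A+B'),\qquad f_2(Z)=(B,B'),\qquad f_3(Z)=(A+B,B').
\]
Form a Markov chain of copies $Z_i=(A_i,B_i,B_i')$, $i\in[0:3]$, by drawing $Z_i$ from the law of $Z$ given $f_i(Z)=f_i(Z_{i-1})$. Then
\[
H(Z_1,Z_2,Z_3|Z_0)=\sum_{i=1}^3\big[H(Z)-H(f_i(Z))\big]\ge3H(Z)-3H(B)-3H(A+B).
\]
The three matching conditions imply $A_3-B_3'=A_2-B_3+B_0-B_0'$. So $(Z_0,A_2,B_3)$ determines $A_3-B_3'$. If $A_3$ is also known, we recover
\[
B_1'=B_2'=B_3',\qquad B_1=B_2=A_3+B_3-A_2,\qquad A_1=A_0+B_0-B_1.
\]
Since $(A_3,B_3')$ is distributed as $(A,B)$,
\[
H(Z_1,Z_2,Z_3|Z_0)\le H(A)+H(B)+H(A|A-B).
\]
Combining the two bounds proves the lemma.
\end{proof}

For sets $\mc A,\mc B$ in a finite binary vector space, let $E(\mc A,\mc B)$ be the number of solutions of $a+b=a'+b'$ with $a,a'\in\mc A$ and $b,b'\in\mc B$. We use the following two theorems, in which $\mc A$ is nonempty, $\kappa\ge2$, and $O(1)$ denotes an absolute constant.
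\begin{itemize}
\item \emph{Balog--Szemer\'edi--Gowers} \cite[Sec.~2.5]{TV06}. If $E(\mc A,\mc A)\ge|\mc A|^3/\kappa$, then some $\mc A'\subseteq\mc A$ has $|\mc A'|\ge\kappa^{-O(1)}|\mc A|$ and $|\mc A'+\mc A'|\le\kappa^{O(1)}|\mc A'|$.
\item \emph{Polynomial Freiman--Ruzsa} \cite{GGMT25}. If $|\mc A+\mc A|\le\kappa|\mc A|$, then $\mc A$ is covered by at most $2\kappa^{12}$ cosets of a subspace of size at most $|\mc A|$.
\end{itemize}

\begin{lem}\label{lem:PFR}
Let $G$ be a set of pairs $(p,q)$ from a finite binary vector space. Suppose that each of $p$, $q$ and $p+q$ takes at most $L\ge1$ values on $G$, and that $|G|\ge L^2/\kappa$ with $\kappa\ge2$. Then there is a subspace $V$ with $|V|\le L$ such that some coset of $V\times V$ contains at least $\kappa^{-O(1)}L^2$ points of $G$.
\end{lem}

\begin{proof}
Let $\mc B$ and $\mc D$ be the sets of values of $q$ and $p+q$. Let $\mc A$ be the set of $p$ that occur in at least $L/(2\kappa)$ points of $G$. At least $L^2/(2\kappa)$ points have $p\in\mc A$, so $|\mc A|\ge L/(2\kappa)$.

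The sums of these points lie in $\mc D$, so the Cauchy--Schwarz inequality gives $E(\mc A,\mc B)\ge L^3/(4\kappa^2)$. It also gives
\[
E(\mc A,\mc B)^2\le E(\mc A,\mc A)E(\mc B,\mc B)\le E(\mc A,\mc A)L^3.
\]
Hence $E(\mc A,\mc A)\ge|\mc A|^3/(16\kappa^4)$. The two theorems now give a subspace $V$ with $|V|\le L$ and a coset $p_0+V$ containing at least $\kappa^{-O(1)}L$ elements of $\mc A$. By the definition of $\mc A$, the number $e$ of points of $G$ with $p\in p_0+V$ is at least $\kappa^{-O(1)}L^2$.

Among these points, let $e_C$ be the number whose $q$ lies in the coset $C$ of $V$. A point is determined by $(q,p+q)$, so
\[
e_C\le|\mc B\cap C|\,|\mc D\cap(p_0+C)|.
\]
By Cauchy--Schwarz, $\sum_C\sqrt{e_C}\le L$. Therefore $\max_Ce_C\ge(e/L)^2\ge\kappa^{-O(1)}L^2$.
\end{proof}

\end{document}
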